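\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\title{Optimal Kernel Density Estimation with a Non-Vanishing Convex Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ordinary kernel density estimation the shape of the window matters little. We ask how much it matters when the bandwidth is fixed and the weights are learned, as in the fbKDE of Cruz Cort\'es and Scott. Let the kernel be uniform on an arbitrary convex body, and let $w(t)$ be the volume of the wet part of that body, the part outside its floating body. We prove that estimating a mixture of translates of the kernel to $L^2$ accuracy $\eps$ takes $w(\eps)/\eps^4$ observations, up to constants, whenever the mixing function is bounded in $L^q$ for some $q>1$. The fbKDE attains this bound. For $q=1$ the formula holds up to a logarithmic factor, which we determine for polytopes and for bodies of positive affine surface area. The main step is a two-sided estimate for the distribution function of the Fourier transform of any convex body, with constants depending only on the dimension.
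\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose $X_1,\dots,X_n\in\R^d$ are independent observations from a density $f$. A weighted kernel density estimator (KDE) is a function
$$
f_\alpha=\sum_i\alpha_i\,k(\cdot-y_i)
$$
built from a kernel $k$, centers $y_i$ and real weights $\alpha_i$. The classical KDE puts equal weights on the data and shrinks the kernel as $n$ grows. Whether that kernel is uniform on a cube or on a ball affects only the constants in its error.

Cruz Cort\'es and Scott \cite{CS} showed that the kernel need not shrink. Their fixed-bandwidth KDE (fbKDE) learns signed weights by least squares in an $\ell_1$ ball, and they bound its error in two settings. For radial positive definite kernels they use the class $\F_k$ of densities $k*\lambda$ with $\lambda\in L^1$, and obtain squared error of order roughly $n^{-\min(1/2,\,2/d)}$. For the box kernel they place the centers on a grid and use Lipschitz densities. They expect other rates for other kernels.

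The box is one convex window among many, and $\F_k$ makes sense for each of them. Since the window never shrinks, all fine detail in $f_\alpha$ has to come from its boundary. We therefore ask: \emph{if $k$ is uniform on a convex body $K$, which geometric property of $K$ determines how fast $\F_k$ can be learned?}

The answer is the volume $w(t)$ of the wet part of $K$. Accuracy $\eps$ requires about $w(\eps)/\eps^4$ observations. Equivalently, it requires about $\eps^{-3}$ times the expected number of vertices of the convex hull of $1/\eps$ uniform points in $K$. No smoothness, curvature or symmetry is assumed. Polytopes give the smallest exponent and balls the largest, and for a typical convex body there is no exponent at all.

Section~\ref{sec:fbkde} defines the estimator and the density classes, and Section~\ref{sec:related} reviews earlier work. The results are stated in Section~\ref{sec:results} and applied to particular windows in Section~\ref{sec:examples}. The proofs are collected in Section~\ref{sec:proofs}.

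\section{Fixed bandwidth KDE with a convex window}\label{sec:fbkde}
Let $K\subset\R^d$ be a compact convex set of volume $|K|=1$, and let $k=\ind_K$. The centers range over $Q=[0,1]^d$. Fix $R>1$ and $1\le q\le\infty$, with conjugate exponent $q'$, and define
$$
\F^q_k=\{f=k*\lambda \;:\; f\text{ is a density on }\R^d,\ \supp\lambda\subset Q,\ \|\lambda\|_q\le R\}.
$$
These classes decrease as $q$ grows, and their members are bounded by $R$. The largest, $\F^1_k$, is the norm-bounded version of the class in \cite{CS}, with densities considered on all of $Q+K$.

As is done for the box kernel in \cite{CS}, we use a grid. Divide $Q$ into $n^d$ cubes $T_i$ of side $1/n$, with centers $y_i$. The fbKDE is $f_{\hat\alpha}$, where $\hat\alpha$ minimizes
$$
J_n(\alpha)=\|f_\alpha\|_2^2-\frac2n\sum_{j=1}^nf_\alpha(X_j)
\qquad\text{over}\qquad
A_n=\{\alpha:\|\alpha\|_q\le Rn^{-d/q'}\}.
$$
For $q=1$ this is the $\ell_1$-constrained quadratic program of \cite{CS}. We compare it with the best possible estimator through the sample complexity
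$$
N_q(\eps)=\min\Big\{n\ge1:\ \inf_{\tilde f}\sup_{f\in\F_k^q}\E\|\tilde f-f\|_2^2\le\eps^2\Big\},
$$
where $\tilde f$ runs over all estimators based on $n$ observations.

\section{Related work}\label{sec:related}
Mixtures of boxes are close relatives of functions of bounded Hardy--Krause variation. For regression with such functions, Fang, Guntuboyina and Sen \cite{FGS} prove the rate $n^{-2/3}(\log n)^{(2d-1)/3}$ and a lower bound matching it up to logarithms. The exact logarithm is tied to the small ball problem for the Brownian sheet \cite{BGL}, solved by Talagrand \cite{Tal} for $d=2$ and recently in all dimensions \cite{BNU,Wen}. For the box, our logarithmic exponent at $q=1$ is the counterpart of those results, and we do not claim it as new. For a general window, the standard entropy bound for convex hulls \cite{BP,VW} gives the rate $n^{-(d+1)/(2d+1)}$ regardless of shape. To our knowledge, no earlier result gives the rate as a function of the body.

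The Fourier transform of a convex body has been studied extensively. Its spherical $L^2$ averages decay at the rate $|\xi|^{-(d+1)/2}$ \cite{BHI}, a bound that again does not distinguish between bodies. In the plane, $|\hat k(\xi)|$ is controlled by the two caps of width $1/|\xi|$ orthogonal to $\xi$, with lower bounds after averaging over dilations; see \cite{BT,Ber}, and \cite{BCT} for averaged bounds in higher dimensions. The pointwise bound by caps fails for $d\ge3$: along the axis of a double cone the transform has order $|\xi|^{-2}$, while the caps have volume of order $|\xi|^{-d}$. Theorem~\ref{thm:fourier} gives a two-sided comparison of distribution functions, valid for every convex body.

Several of our tools are borrowed. Coverings by Macbeath regions and the theory of the wet part are due to Ewald, Larman and Rogers \cite{ELR} and B\'ar\'any and Larman \cite{BL}. Partitions of unity adapted to these regions appear in work on Hankel operators \cite{BaP}. Parametrizing a body by the means of its exponential tilts follows Klartag \cite{Kla}. The spectral splitting in Lemma~\ref{lem:oracle} is familiar from kernel methods \cite{Men}, and the passage from global entropy to minimax bounds follows Yang and Barron \cite{YB}. Our entropy bounds use the principle that bounded functions can have large Fourier coefficients on any prescribed set \cite{LKK}, and Kahane's exponential of a Gaussian field \cite{Kah}.

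\section{Theoretical Properties of the fbKDE with a Convex Window}\label{sec:results}

\paragraph{Notation}
The Fourier transform is $\hat k(\xi)=\int k(x)e^{-2\pi i\ip x\xi}dx$. For $x\in K$ and $t>0$ put
$$
M(x)=(K-x)\cap(x-K),\qquad u(x)=|M(x)|,\qquad w(t)=|\{x\in K:u(x)<t\}|.
$$
The set $x+M(x)$ is the Macbeath region at $x$. The wet part is usually defined as the union of all caps of $K$ of volume at most $t$, and its complement in $K$ is the floating body. For small $t$ its volume agrees with $w(t)$ up to factors depending only on $d$ \cite{BL}. We also put
$$
I(t)=\int_{\R^d}\min\{|\hat k(\xi)|^2,t^2\}\,d\xi .
$$
We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when this holds in both directions. Unless stated otherwise, constants and the threshold implicit in ``small $\eps$'' depend only on $d$, $q$, $R$ and $\diam K$.

Two assumptions are in force throughout.

\paragraph{A0} The dimension is $d\ge2$, and $k=\ind_K$ for a convex body $K$ of volume one.

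\paragraph{A1} The observations are iid with density $f\in\F_k^q$.

\medskip
The oracle inequality of \cite{CS} has a remainder of order at least $n^{-1/2}$, which exceeds all the rates below. We begin with a sharper one.

\begin{lemma}\label{lem:oracle}
Let $r=\max\{2,q'\}$ if $q>1$, and $r=2+d\log n$ if $q=1$. For every $t>0$,
$$
\E\|f-f_{\hat\alpha}\|_2^2\lesssim\frac{I(t)}{nt^2}+rt^2+\frac{r^2}{n}.
$$
\end{lemma}

The next task is to compute $I(t)$.

\subsection{The Fourier transform of a convex window}
In this subsection all constants depend only on $d$.

\begin{thm}\label{thm:fourier}
For all $t>0$ and $\kappa\ge1$ we have $I(t)\asymp w(t)$ and $w(\kappa t)\lesssim\kappa w(t)$. Moreover, for $0<t\le t_0(d)$,
$$
\big|\{\xi\in\R^d:|\hat k(\xi)|>t\}\big|\asymp\frac{w(t)}{t^2}.
$$
\end{thm}

In particular, for $0<p<2$ the transform $\hat k$ lies in $L^p$ if and only if $\int_Ku^{p-2}<\infty$. The proof passes through the Laplace transform, which does not oscillate. Let $h(\xi)=\max_{x\in K}\ip x\xi$ and
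$$
V(\xi)=\int_Ke^{2\pi(\ip x\xi-h(\xi))}dx,\qquad W(t)=\int_{\R^d}\min\{V(\xi)^2,t^2\}\,d\xi .
$$
We also need a variant of $I$ that keeps some information about large values:
$$
\Phi_t(s)=\min\{s^2,\,t^{3/2}s^{1/2}\},\qquad I^*(t)=\int_{\R^d}\Phi_t(|\hat k(\xi)|)\,d\xi .
$$
The following three lemmas form a cycle of inequalities.

\begin{lemma}\label{lem:tilt}
For $t>0$ and $\kappa\ge1$ we have $W(\kappa t)\le\kappa W(t)$ and $w(t)\lesssim W(t)$.
\end{lemma}

\begin{lemma}\label{lem:jensen}
For $t>0$ we have $W(t)\lesssim I^*(t)$.
\end{lemma}

\begin{lemma}\label{lem:partition}
For $t>0$ we have $I^*(t)\lesssim\sum_{j\ge0}2^{-3j/2}w(2^jt)$.
\end{lemma}

Lemma~\ref{lem:jensen} is the step that rules out systematic cancellation between different parts of the boundary. It uses the analyticity of $\hat k$ along each line through the origin.

\subsection{Convergence rates for arbitrary convex windows}
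Our main result is the following.

\begin{thm}\label{thm:main}
Let $\eps$ be small. If $1<q\le\infty$, then
$$
N_q(\eps)\asymp\frac{w(\eps)}{\eps^4}.
$$
If $q=1$, then with $L=\log(1/\eps)$,
$$
\frac{w(\eps)}{\eps^4}\lesssim N_1(\eps)\lesssim\frac{L\,w(\eps/\sqrt L)}{\eps^4}.
$$
In both cases the fbKDE attains the upper bound.
\end{thm}

The upper bounds follow from Lemma~\ref{lem:oracle} and Theorem~\ref{thm:fourier}. For the lower bounds, let $H(\mathcal S,\eps)$ be the logarithm of the least number of closed balls of radius $\eps$, in $L^2$ or $\ell_2$, that cover a set $\mathcal S$. Put $Q_0=[1/4,3/4]^d$ and
$$
\mathcal G_q=\{k*\nu:\nu\text{ real},\ \supp\nu\subset Q_0,\ \|\nu\|_q\le1\}.
$$

\begin{lemma}\label{lem:entropy}
For small $\eps$ we have $H(\mathcal G_\infty,\eps)\gtrsim w(\eps)/\eps^2$.
\end{lemma}

\begin{lemma}\label{lem:fano}
Let $B$ be a function on an interval $(0,\eps_0]$. Suppose that, whenever $\kappa\ge1$ and the arguments of $B$ lie in this interval,
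$$
B(\eps)\gtrsim1/\eps,\qquad B(\eps/2)\lesssim B(\eps),\qquad B(\kappa\eps)\lesssim B(\eps)/\kappa .
$$
If $N_q(\eps)\lesssim B(\eps)/\eps^2$ and $H(\mathcal G_q,\eps)\gtrsim B(\eps)$ on $(0,\eps_0]$, then $N_q(\eps)\gtrsim B(\eps)/\eps^2$ for small $\eps$. The constants in the conclusion also depend on $\eps_0$ and on those in the hypotheses.
\end{lemma}

\subsection{Convergence rates for polytopes and curved windows}
The two bounds for $q=1$ differ by at most a factor $L$. Neither can be improved in general, since polytopes attain the upper one and smooth bodies the lower one. Recall that the affine surface area of $K$ is the integral over $\partial K$ of the generalized Gauss curvature raised to the power $1/(d+1)$. It is positive for every body with $C^2$ boundary.

\begin{thm}\label{thm:ends}
For small $\eps$, with constants that may depend on $K$:
\begin{enumerate}
\item[(a)] if $K$ is a polytope, then $N_1(\eps)\asymp\eps^{-3}\log^{d-1/2}(1/\eps)$;
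\item[(b)] if $K$ has positive affine surface area, then $N_1(\eps)\asymp\eps^{-4+2/(d+1)}$.
\end{enumerate}
The upper bound in (b) holds for every $K$.
\end{thm}

Part (a) needs one more entropy estimate.

\begin{lemma}\label{lem:polytope}
If $K$ is a polytope, then $H(\mathcal G_1,\eps)\gtrsim\eps^{-1}\log^{d-1/2}(1/\eps)$ for small $\eps$, with constants depending on $K$.
\end{lemma}

\section{Examples}\label{sec:examples}
Known facts about the wet part now become statements about the fbKDE. For every $K$ and small $t$,
\begin{equation}\label{eq:wet}
t\log^{d-1}(1/t)\lesssim w(t)\lesssim t^{2/(d+1)} .
\end{equation}
The left side is the true order for polytopes \cite{BL}, and the right side is the true order when the affine surface area is positive \cite{SW}. So for $q>1$ no convex window generates an easier class than the box, or a harder one than the ball, up to constants.

Intermediate rates occur. Let $K=K_1\times K_2$, where $K_1$ is a ball of dimension $m\ge2$ and $K_2$ is a cube, both of volume one. The function $u$ is multiplicative over products, so
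$$
w_K(t)=\int_{K_2}w_{K_1}\big(t/u_{K_2}(y)\big)\,dy\asymp t^{2/(m+1)},
$$
because $u_{K_2}^{-a}$ is integrable for $a<1$. Table~\ref{tab:rates} lists the resulting rates.

\begin{table}[h]
\centering
\caption{Order of the minimax squared $L^2$ risk over $\F_k^q$ for $q>1$.}\label{tab:rates}
\begin{tabular}{lll}
\toprule
Window & $w(t)$ & Risk\\
\midrule
Polytope & $t\log^{d-1}(1/t)$ & $n^{-2/3}(\log n)^{2(d-1)/3}$\\
$m$-dimensional ball times a cube & $t^{2/(m+1)}$ & $n^{-(m+1)/(2m+1)}$\\
Positive affine surface area & $t^{2/(d+1)}$ & $n^{-(d+1)/(2d+1)}$\\
\bottomrule
\end{tabular}
\end{table}

The convex hull of $m$ uniform points in $K$ misses an expected volume of order $w(1/m)$ \cite{BL}. By Efron's identity \cite{Efr}, its expected number of vertices is then of order $mw(1/m)$. This gives the second form of the answer stated in the introduction.

Finally, for most convex bodies in the sense of Baire category, $\log w(t)/\log t$ has lower limit $2/(d+1)$ and upper limit $1$ as $t\to0$ \cite{BL}. For such a window and every $q$, the ratio $\log N_q(\eps)/\log(1/\eps)$ oscillates between $3$ and $4-2/(d+1)$.

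\section{Conclusion}
When the bandwidth is fixed, the shape of a convex window determines the rate at which its mixtures can be learned, and it does so through the floating body. For $q>1$ the answer is exact up to constants for every body, and the fbKDE is optimal. For $q=1$ we have found the exact logarithmic factor only for the two families in Theorem~\ref{thm:ends}. For curved bodies at $q=1$ the optimal estimator we exhibit is a minimizer over a net, and the fbKDE is shown to be optimal only up to a logarithm. We have also not treated the randomly perturbed centers of \cite{CS}.

\section{Proofs}\label{sec:proofs}

\subsection{Oracle Inequality}
\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Let $f=k*\lambda$ and $\alpha_i^*=\int_{T_i}\lambda$. By H\"older's inequality $\alpha^*\in A_n$. Convexity gives
\begin{equation}\label{eq:shift}
\|k-k(\cdot-z)\|_2^2=|K\triangle(K+z)|\le2|z|(\diam K)^{d-1},
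\end{equation}
so $\|f-f_{\alpha^*}\|_2^2\lesssim1/n$ by Minkowski's integral inequality. Write $P_n$ and $P$ for the empirical and true distributions, and let $\beta=\hat\alpha-\alpha^*$. The inequality $J_n(\hat\alpha)\le J_n(\alpha^*)$ reads
\begin{equation}\label{eq:basic}
\|f-f_{\hat\alpha}\|_2^2\le\|f-f_{\alpha^*}\|_2^2+2(P_n-P)f_\beta .
\end{equation}

Let $S=\{|\hat k|>t\}$, a symmetric set with $|S|\le I(t)/t^2$. Let $k_1$ be the inverse Fourier transform of $\hat k\ind_S$, and let $k_2=k-k_1$. Then $\|k_2\|_2^2\le I(t)$ and $|k_2|\le1+|S|^{1/2}$ everywhere. Split $f_\beta=g_1+g_2$, where $g_l=\sum_i\beta_ik_l(\cdot-y_i)$.

Since $\hat g_1=\hat f_\beta\ind_S$, Fourier inversion and the Cauchy--Schwarz inequality give $|(P_n-P)g_1|\le\|f_\beta\|_2\,U$, where
$$
U^2=\int_S\big|(P_n-P)e^{2\pi i\ip\xi\cdot}\big|^2d\xi,\qquad \E U^2\le\frac{|S|}n .
$$
Hence $2|(P_n-P)g_1|\le\frac12\|f-f_{\hat\alpha}\|_2^2+\frac12\|f-f_{\alpha^*}\|_2^2+4U^2$.

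For $g_2$, put $\zeta_i=(P_n-P)k_2(\cdot-y_i)$. By H\"older's inequality and the choice of $r$,
$$
|(P_n-P)g_2|\le2Rn^{-d/q'}\|\zeta\|_{q'}\le2eR\Big(n^{-d}\sum_i|\zeta_i|^r\Big)^{1/r}.
$$
The variance of $k_2(X_1-y_i)$ is at most $RI(t)$. The moment form of Bernstein's inequality \cite[Chapter 2]{BLM} therefore gives
$$
(\E|\zeta_i|^r)^{1/r}\lesssim\sqrt{\frac{rI(t)}n}+\frac rn\Big(1+\frac{\sqrt{I(t)}}t\Big)\lesssim\frac{I(t)}{nt^2}+rt^2+\frac{r^2}n .
$$
By Jensen's inequality the same bound holds for $\E|(P_n-P)g_2|$. Insert both estimates in \eqref{eq:basic}.
\end{proof}

\subsection{The Fourier transform}
Constants in this subsection depend only on $d$, and $\mathbb B$ is the Euclidean unit ball.

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $x_0\in K$ maximize $\ip\cdot\xi$. Restricting the integral that defines $V(\kappa^{1/d}\xi)$ to $x_0+\kappa^{-1/d}(K-x_0)\subset K$ shows that $V(\kappa^{1/d}\xi)\ge V(\xi)/\kappa$. Therefore
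$$
W(t)=\kappa\int\min\{V(\kappa^{1/d}\xi)^2,t^2\}\,d\xi\ge W(\kappa t)/\kappa .
$$

Now let $p_\xi$ be the density on $K$ proportional to $e^{2\pi\ip x\xi}$, with mean $b(\xi)$ and covariance $\Sigma(\xi)$. Its maximum is $1/V(\xi)$. The mean map $b$ is a diffeomorphism from $\R^d$ onto the interior of $K$, with derivative $2\pi\Sigma$ \cite[Chapter 3]{Bro}. Any log-concave density $p$ with mean $b$ and covariance $\Sigma$ satisfies $\|p\|_\infty^2\det\Sigma\asymp1$ and is positive on $b+c\,\Sigma^{1/2}\mathbb B$, for a constant $c>0$ \cite[Section 5]{LV}.

It follows that $\det\Sigma(\xi)\asymp V(\xi)^2$ and $M(b(\xi))\supset c\,\Sigma(\xi)^{1/2}\mathbb B$, so $u(b(\xi))\gtrsim V(\xi)$. Changing variables,
$$
w(t)=\int_{\{u(b(\xi))<t\}}\det(2\pi\Sigma(\xi))\,d\xi\lesssim\int_{\{V\le Ct\}}V^2\le W(Ct)\lesssim W(t).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jensen}]
Fix $\xi$. The entire function $F(z)=\int_Ke^{2\pi iz(h(\xi)-\ip x\xi)}dx$ is bounded by one in the upper half-plane. It satisfies $F(i)=V(\xi)$, and $|F(s)|=|\hat k(s\xi)|$ for real $s$. With $d\mu(s)=ds/(\pi(1+s^2))$, the Poisson--Jensen inequality for bounded analytic functions gives
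$$
\log V(\xi)\le\int_\R\log|\hat k(s\xi)|\,d\mu(s).
$$
Let $\omega(s)=\min\{1,|s|\}^{2d}$. Since $\log\omega$ is $\mu$-integrable, we may insert $\omega$ inside the logarithm at the cost of an additive constant. Convexity of the exponential then yields
$$
V(\xi)^{1/2}\lesssim\int_\R\big(\omega(s)|\hat k(s\xi)|\big)^{1/2}d\mu(s).
$$
The function $y\mapsto\Phi_t(y^2)$ is within a factor $4$ of the increasing convex function $\int_0^y\min\{v^3,t^{3/2}\}\,dv$. Also $\Phi_t(as)\le\max\{a^2,a^{1/2}\}\Phi_t(s)$ for $a\ge0$. Another application of Jensen's inequality gives
$$
\min\{V(\xi)^2,t^2\}\le\Phi_t(V(\xi))\lesssim\int_\R\omega(s)^{1/2}\,\Phi_t(|\hat k(s\xi)|)\,d\mu(s).
$$
Integrating in $\xi$, we obtain $W(t)\lesssim I^*(t)\int\omega(s)^{1/2}|s|^{-d}d\mu(s)\le I^*(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
If $y=x+\theta z$ with $z\in M(x)$ and $0\le\theta<1$, then
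\begin{equation}\label{eq:slow}
(1-\theta)M(x)\subset M(y)\subset(1+\theta)M(x).
\end{equation}
Indeed, for $v\in M(x)$ we have $y\pm(1-\theta)v\in x+M(x)\subset K$. For $v\in M(y)$, the points $x\pm v/(1+\theta)=[(y\pm v)+\theta(x-z)]/(1+\theta)$ lie in $K$.

Choose a maximal family of interior points $x_i$ such that the sets $x_i+\frac1{20}M_i$ are disjoint, where $M_i=M(x_i)$. Put $u_i=|M_i|$. For any interior point $x$, the set $x+\frac1{20}M(x)$ meets some $x_i+\frac1{20}M_i$. By \eqref{eq:slow} we then have $M(x)\subset\frac{21}{19}M_i$, so $x\in x_i+\frac18M_i$.

The sets $x_i+\frac12M_i$ have bounded overlap. If $x$ lies in one of them, then $\frac23M(x)\subset M_i\subset2M(x)$ and $x_i+\frac1{20}M_i\subset x+2M(x)$. Comparing volumes, this happens for at most $60^d$ indices.

By John's theorem there are linear maps $L_i$ with $\mathbb B\subset L_i^{-1}M_i\subset\sqrt d\,\mathbb B$. In these coordinates, convolve the indicator of $x_i+\frac14M_i$ with a fixed smooth density supported in $\frac18\mathbb B$. The result $\chi_i$ equals one on $x_i+\frac18M_i$ and vanishes outside $x_i+\frac38M_i$. The functions $\phi_i=\chi_i/\sum_j\chi_j$ form a partition of unity on the interior of $K$.

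If the supports of $\chi_i$ and $\chi_j$ meet, then $M_i\subset3M_j$, so $\|L_j^{-1}L_i\|\le3\sqrt d$. Hence the functions $\phi_i(x_i+L_i\,\cdot)$ are supported in $\sqrt d\,\mathbb B$ and have uniformly bounded derivatives of each order. Their Fourier transforms decay rapidly, uniformly in $i$, and rescaling gives $\int|\hat\phi_i|^{1/2}\lesssim u_i^{-1/2}$.

Let $k_1$ be the finite sum $\sum_{u_i\ge t}\phi_i$, and let $k_2=k-k_1$, so that $\|k_2\|_2^2\le\sum_{u_i<t}u_i$. Since $\Phi_t(a+b)\le4\Phi_t(a)+4\Phi_t(b)$,
$$
I^*(t)\lesssim t^{3/2}\int|\hat k_1|^{1/2}+\|k_2\|_2^2\lesssim\sum_iu_i\min\{1,t/u_i\}^{3/2}\lesssim\int_K\min\{1,t/u(x)\}^{3/2}dx .
$$
The last step uses $u\asymp u_i$ on the disjoint sets $x_i+\frac1{20}M_i$. Split the final integral into the sets $\{u<t\}$ and $\{2^{j-1}t\le u<2^jt\}$, $j\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
The three lemmas give
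$$
w(t)\lesssim W(t)\lesssim I^*(t)\lesssim\sum_{j\ge0}2^{-3j/2}w(2^jt)\lesssim\sum_{j\ge0}2^{-j/2}W(t)\lesssim W(t),
$$
and all terms are finite because $w\le1$. Cutting the first sum at $J$ gives $W(t)\le Cw(2^Jt)+C2^{-J/2}W(t)$. For a large $J=J(d)$ we get $W(t)\lesssim w(2^Jt)$, and hence $W(t)\le2^JW(2^{-J}t)\lesssim w(t)$. Thus $w\asymp W\asymp I^*$, and $w(\kappa t)\lesssim\kappa w(t)$.

Clearly $I\le I^*$. Conversely, checking the cases $s\le\kappa t$ and $s>\kappa t$ shows that
$$
\Phi_t(s)\le\kappa^{1/2}\min\{s^2,t^2\}+\kappa^{-3/2}\Phi_{\kappa t}(s).
$$
So $I^*(t)\le\kappa^{1/2}I(t)+C\kappa^{-1/2}I^*(t)$, and a large $\kappa=\kappa(d)$ gives $I^*\lesssim I$. This proves $I\asymp w$. The upper bound on $|\{|\hat k|>t\}|$ follows by Chebyshev's inequality.

For the lower bound we first show that
\begin{equation}\label{eq:reverse}
w(\theta^dt)\le d\theta\,w(t)\qquad(0<\theta<1,\ 0<t\le2^{-d}).
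\end{equation}
We have $M(\theta x+(1-\theta)y)\supset\theta M(x)$ for $x,y\in K$. Hence $\{u\ge\theta^dt\}\supset\theta\{u\ge t\}+(1-\theta)K$. The set $\{u\ge t\}$ is nonempty, since $\int_Ku=\int(k*k)(2x)\,dx=2^{-d}$. By the Brunn--Minkowski inequality,
$$
1-w(\theta^dt)\ge\big(\theta(1-w(t))^{1/d}+1-\theta\big)^d\ge(1-\theta w(t))^d\ge1-d\theta w(t),
$$
which is \eqref{eq:reverse}. Consequently there is $c=c(d)\in(0,1)$ with $I(ct)\le I(t)/2$ for $t\le2^{-d}$. Since $I(t)\le I(ct)+t^2|\{|\hat k|>ct\}|$, we conclude that $|\{|\hat k|>ct\}|\ge I(t)/(2t^2)\gtrsim w(ct)/(ct)^2$.
\end{proof}

\subsection{Entropy bounds}
Lemmas~\ref{lem:entropy} and~\ref{lem:polytope} share three preliminary steps.

\paragraph{Reduction to Fourier series}
Let $E$ be an invertible matrix with $z_0+E[0,1]^d\subset Q_0$ for some $z_0$. Constants here may depend on $E$. Let $S$ be a measurable subset of the bounded set $\{|\hat k|>t\}$. For $\eta\in[0,1)^d$ and $j\in\Z^d$ put $\xi_j=E^{-T}(j+\eta)$. By averaging over $\eta$, we can fix $\eta$ so that
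$$
\Lambda=\{j\in\Z^d\setminus\{0\}:\xi_j\in S\}\quad\text{has cardinality}\quad D\ge|\det E|\,|S|-1 .
$$
Let $\mathcal C_q\subset\C^\Lambda$ be the set of vectors $(\hat\psi(j))_{j\in\Lambda}$ of Fourier coefficients of real functions $\psi$ on $[0,1]^d$ with $\|\psi\|_q\le1$. We claim that, for a constant $c>0$,
\begin{equation}\label{eq:reduce}
H(\mathcal C_q,\tau)\le2H(\mathcal G_q,ct\tau)\qquad(\tau>0).
\end{equation}

Given $\psi$, define $\nu(z_0+Ez)=e^{2\pi i\ip\eta z}\psi(z)$ for $z\in[0,1]^d$, and $\nu=0$ elsewhere. Then $k*\nu\in\mathcal G_q+i\mathcal G_q$, and
$$
\widehat{k*\nu}(\xi_j)=|\det E|\,e^{-2\pi i\ip{z_0}{\xi_j}}\,\hat k(\xi_j)\,\hat\psi(j).
$$
The exponentials $e^{2\pi i\ip{\xi_j}\cdot}$ are orthogonal on any translate of $E[0,T]^d$ with $T$ a positive integer. Choose such a translate containing $Q_0+K$. By Bessel's inequality and $|\hat k(\xi_j)|>t$, there is a linear map $L^2(\R^d)\to\C^\Lambda$ of norm $\lesssim1/t$ sending each $k*\nu$ to $(\hat\psi(j))_{j\in\Lambda}$. This proves \eqref{eq:reduce}.

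\paragraph{Entropy from correlation}
Let $g_j$, $j\in\Z^d$, be independent standard complex Gaussians with $\E|g_j|^2=1$, and let $g=(g_j)_{j\in\Lambda}$. If $v$ is a random element of $\mathcal C_q$, then
\begin{equation}\label{eq:corr}
\E\re\ip vg\ge2\tau\sqrt D\ \text{ and }\ \E\|v\|^2\lesssim\tau^2
\qquad\Longrightarrow\qquad 1+H(\mathcal C_q,\tau)\gtrsim D .
\end{equation}
To see this, cover $\mathcal C_q$ by $m$ balls of radius $\tau$, and let $v'$ be a center nearest to $v$. Then $\E\re\ip{v-v'}g\le\tau\sqrt D$. For a unit vector $e$ the variable $|\ip eg|^2$ is standard exponential, so the maximum of $m$ such variables has mean at most $1+\log m$. By the Cauchy--Schwarz inequality,
$$
\tau\sqrt D\le\E\re\ip{v'}g\le(\E\|v'\|^2)^{1/2}\sqrt{1+\log m}\lesssim\tau\sqrt{1+\log m}.
$$

\paragraph{A Gaussian field}
For summable numbers $a_j\ge0$, let $G$ be a measurable version of the stationary field
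$$
G(z)=\sqrt2\,\re\sum_{j\in\Z^d}\sqrt{a_j}\,g_j\,e^{2\pi i\ip jz}.
$$
Its covariance function is $\sum_ja_j\cos(2\pi\ip jz)$, and $\E[G(z)\bar g_j]=\sqrt{a_j/2}\,e^{2\pi i\ip jz}$. Let $\psi=\Psi(G)$, where $\Psi$ is the sine or a multiple of the exponential, and let $v=(\hat\psi(j))_{j\in\Lambda}$. Gaussian integration by parts gives
\begin{equation}\label{eq:parts}
\E\ip vg=\E\Psi'(G(0))\sum_{j\in\Lambda}\sqrt{a_j/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $E$ be half the identity and $S=\{|\hat k|>t\}$. Theorem~\ref{thm:fourier} and $w(2)=1$ give $w(t)\gtrsim t$ for $t\le1$. So for small $t$ we have $D\gtrsim w(t)/t^2\gtrsim1/t$.

Take $a_j=\ind_\Lambda(j)/D$ and $\Psi=\sin$. Then $v\in\mathcal C_\infty$ and $\|v\|\le1$, while \eqref{eq:parts} gives $\E\ip vg=\sqrt{D/(2e)}$. By \eqref{eq:corr} and \eqref{eq:reduce}, $H(\mathcal G_\infty,ct)\gtrsim w(t)/t^2$ for a constant $c\in(0,1)$. Set $t=\eps/c$.
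\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polytope}]
We first locate the large values of $\hat k$. Let $F$ be a face of $K$, possibly $K$ itself, with Lebesgue measure $\sigma_F$ of the corresponding dimension. We claim that there is a finite family $\mathcal B_F$ of bases of the linear space parallel to $F$ such that
$$
|\hat\sigma_F(\xi)|\lesssim\max_{b\in\mathcal B_F}\prod_{e\in b}(1+|\ip e\xi|)^{-1}.
$$
This is trivial for vertices. In general, fix one basis $b_0$. If $|\ip e\xi|\le1$ for all $e\in b_0$, the bound holds with $b_0$. Otherwise take $e\in b_0$ with $|\ip e\xi|>1$. The divergence theorem gives $|\ip e\xi|\,|\hat\sigma_F(\xi)|\lesssim\sum|\hat\sigma_{F'}(\xi)|$, where $F'$ runs over the facets of $F$ not parallel to $e$. Adjoining $e$ to the bases in $\mathcal B_{F'}$ completes the induction.

By Theorem~\ref{thm:fourier}, \eqref{eq:wet} and the pigeonhole principle, there is $b\in\mathcal B_K$ for which
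$$
S=\Big\{\xi:|\hat k(\xi)|>t,\ \prod_{e\in b}(1+|\ip e\xi|)\le C/t\Big\}
$$
has measure $\gtrsim t^{-1}\log^{d-1}(1/t)$. Let the columns of $E$ be the vectors of $b$, multiplied by a small constant. Every $j\in\Lambda$ then satisfies $\prod_i(1+|j_i|)\le2^dC/t$. Put $\ell=\lceil\log_2(4^dC/t)\rceil$, and let $\mathcal R$ be the set of $r\in\Z_{\ge0}^d$ with $\sum_ir_i=\ell$. Then $D\gtrsim2^\ell\ell^{d-1}$, and for each $j\in\Lambda$ there is $r\in\mathcal R$ with $|j_i|\le2^{r_i}$ for all $i$.

Define a periodic function by
$$
\rho(z)=\gamma\sum_{r\in\mathcal R}\prod_{i=1}^d\big(1-2^{r_i+1}|z_i|\big)_+,\qquad z\in[-\tfrac12,\tfrac12]^d,\quad\gamma=2^{1-d}\ell^{2-d},
$$
and let $a_j$ be its Fourier coefficients. A one-dimensional tent $(1-|z|/\delta)_+$ has coefficients $\delta\,(\sin(\pi\delta j)/(\pi\delta j))^2$. So the $a_j$ are nonnegative and summable, and $a_j\gtrsim\gamma2^{-\ell}$ on $\Lambda$.

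Next we bound $\int\rho^2e^\rho$. For $s\in\Z_{\ge0}^d$, consider the cell where $2^{-s_i-2}<|z_i|\le2^{-s_i-1}$ for all $i$, and put $m=\sum_is_i-\ell$. The cell has volume at most $2^{-\ell-m}$. Only indices with $r_i\le s_i$ for all $i$ contribute to $\rho$ there. There are none if $m<0$, and otherwise at most $(\min\{m,\ell\}+1)^{d-1}$. Thus on the cell
$$
\rho\le\gamma(m+1)^{d-1}\qquad\text{and}\qquad\rho\le\gamma(2\ell)^{d-2}(m+1)=(m+1)/2 .
$$
At most $(\ell+m+1)^{d-1}$ cells have a given $m$. Since $\sqrt e<2$,
\begin{equation}\label{eq:energy}
\int\rho^2e^\rho\le\gamma^22^{-\ell}\sum_{m\ge0}(\ell+m+1)^{d-1}(m+1)^{2d-2}e^{(m+1)/2}2^{-m}\lesssim\gamma^22^{-\ell}\ell^{d-1}.
\end{equation}

Let $G$ be the field with these $a_j$, whose covariance is $\rho$, and take $\psi=\exp(G-\rho(0)/2)$. Then $\E\|\psi\|_1=1$ and $\E\psi(z)\psi(z')=e^{\rho(z-z')}$. Let $b_j$ be the Fourier coefficients of $e^\rho-1$. They are nonnegative, and $\E|\hat\psi(j)|^2=b_j$ for $j\ne0$. By Parseval's identity and \eqref{eq:energy},
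$$
\E\|v\|^2=\sum_{j\in\Lambda}b_j\lesssim\frac{2^\ell}\gamma\sum_{j\in\Z^d}a_jb_j=\frac{2^\ell}\gamma\int\rho(e^\rho-1)\lesssim\gamma\ell^{d-1}\le\ell .
$$
On the other hand, \eqref{eq:parts} gives $\E\ip vg\gtrsim D\sqrt{\gamma2^{-\ell}}\gtrsim\sqrt{D\ell}$.

By the inequalities of H\"older and Markov, the event $\|\psi\|_1>\kappa$ contributes at most
$$
(\E\|v\|^2)^{1/2}(\E\|g\|^4)^{1/4}\kappa^{-1/4}\lesssim\kappa^{-1/4}\sqrt{D\ell}
$$
to this expectation. So for a large constant $\kappa$, the vector $\kappa^{-1}v\,\ind\{\|\psi\|_1\le\kappa\}\in\mathcal C_1$ satisfies the hypotheses of \eqref{eq:corr} with $\tau\asymp\sqrt\ell$. By \eqref{eq:reduce},
$$
H\big(\mathcal G_1,\,ct\sqrt{\log(1/t)}\big)\gtrsim t^{-1}\log^{d-1}(1/t).
$$
Set $t=C\eps/\sqrt{\log(1/\eps)}$ with $C$ large.
\end{proof}

\subsection{Convergence Rates}
\begin{proof}[Proof of Lemma~\ref{lem:fano}]
Let $f_0=k*\ind_Q$ and $c_0=(4\diam K)^{-d}$. If $x\in Q_0+y$ with $y\in K$, then $K\cap(x-Q)$ contains $y+(K-y)/(4\diam K)$. Hence $f_0\ge c_0$ on $Q_0+K$. With $\delta=\min\{c_0/4,(R-1)/2\}$, define
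$$
\mathcal P=\Big\{f_0+\delta\,k*\nu:\ \supp\nu\subset Q_0,\ \|\nu\|_q\le2,\ \int\nu=0\Big\}.
$$
Its members are at least $c_0/2$ on $Q_0+K$ and equal $f_0$ elsewhere. So $\mathcal P\subset\F_k^q$, and on $\mathcal P$ the Kullback--Leibler divergence is at most $2/c_0$ times the squared $L^2$ distance.

Subtracting from $\nu$ its average over $Q_0$ shows that $\mathcal G_q$ lies in the sum of $\delta^{-1}(\mathcal P-f_0)$ and a segment of length at most $2$. Therefore, for small $\eps$,
\begin{equation}\label{eq:Plower}
H(\mathcal P,\eps)\ge H(\mathcal G_q,2\eps/\delta)-C\log(1/\eps)\gtrsim B(\eps).
\end{equation}

For any $\eps>0$ and $n=N_q(\eps/4)$, some estimator has risk at most $\eps^2/8$ on $\mathcal P$. Its error is then below $\eps/2$ with probability at least $1/2$. By Fano's inequality, an $\eps$-separated subset of $\mathcal P$ inside a ball of radius $2\eps$ has log-cardinality $\lesssim1+n\eps^2$. Hence
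$$
H(\mathcal P,\eps)\le H(\mathcal P,2\eps)+C\big(1+\eps^2N_q(\eps/4)\big).
$$
We sum this over the scales $2^j\eps<1$, noting that $H(\mathcal P,1)=0$. For $j\ge2$, the hypotheses and the monotonicity of $N_q$ give $4^j\eps^2N_q(2^{j-2}\eps)\lesssim2^{-j}B(\eps)$. Use this for $j\ge J$, and monotonicity alone for $j<J$. We obtain
$$
H(\mathcal P,\eps)\le C4^J\eps^2N_q(\eps/4)+C2^{-J}B(\eps)+C\log(1/\eps).
$$
For a large constant $J$ and small $\eps$, the last two terms are less than half of the lower bound in \eqref{eq:Plower}. Thus $\eps^2N_q(\eps/4)\gtrsim B(\eps)\gtrsim B(\eps/4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L=1$ if $q>1$, and $L=\log(1/\eps)$ if $q=1$. For a constant $c\in(0,1)$ let
$$
t=\frac{c\eps}{\sqrt L},\qquad n=\Big\lceil\frac{w(t)}{c\,t^2\eps^2}\Big\rceil .
$$
Since $t\lesssim w(t)\le1$, for small $\eps$ we have $\eps^{-3}\lesssim n\le\eps^{-5}$, and so $r\lesssim L$ in Lemma~\ref{lem:oracle}. That lemma and Theorem~\ref{thm:fourier} bound the risk of the fbKDE by $C(c\eps^2+L^2\eps^3)$, with $C$ independent of $c$. This is at most $\eps^2$ when $c$, and then $\eps$, are small. As $n\lesssim Lw(\eps/\sqrt L)/\eps^4$, both upper bounds follow.

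The function $B(\eps)=w(\eps)/\eps^2$ satisfies the growth conditions of Lemma~\ref{lem:fano}, by Theorem~\ref{thm:fourier} and the monotonicity of $w$. With Lemma~\ref{lem:entropy} and the upper bound just proved, we get $N_\infty(\eps)\gtrsim w(\eps)/\eps^4$. Finally, $N_q\ge N_\infty$ for every $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ends}]
For a polytope, $w(t)\asymp t\log^{d-1}(1/t)$ \cite{BL}, so Theorem~\ref{thm:main} gives the upper bound in (a). The lower bound follows from Lemmas~\ref{lem:polytope} and~\ref{lem:fano} with $B(\eps)=\eps^{-1}\log^{d-1/2}(1/\eps)$.

If the affine surface area is positive, then $w(t)\asymp t^{2/(d+1)}$ \cite{SW}, and Theorem~\ref{thm:main} gives the lower bound in (b).

For the upper bound let $K$ be arbitrary. By \eqref{eq:shift}, the set $\{\pm Rk(\cdot-z):z\in Q\}$ has covering numbers $\lesssim\eps^{-2d}$. If a bounded subset of a Hilbert space has covering numbers $O(\eps^{-a})$, its closed convex hull has entropy $O(\eps^{-2a/(a+2)})$; see \cite{BP} and \cite[Theorem 2.6.9]{VW}. Hence $\F_k^1$ contains an $\eps$-net of some size $m$ with $\log m\lesssim\eps^{-2d/(d+1)}$.

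Let $\tilde f$ minimize $\|g\|_2^2-2P_ng$ over the net, and let $g^*$ be a net point within $\eps$ of $f$. All these densities are bounded by $R$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$ every net point $g$ satisfies
$$
(P_n-P)(g-g^*)\lesssim\|g-g^*\|_2\sqrt{\frac{x+\log m}n}+\frac{x+\log m}n .
$$
Combining this with the analogue of \eqref{eq:basic} and integrating over $x>0$ gives $\E\|\tilde f-f\|_2^2\lesssim\eps^2+(1+\log m)/n$. After rescaling $\eps$ by a constant, we conclude that $N_1(\eps)\lesssim\eps^{-2-2d/(d+1)}=\eps^{-4+2/(d+1)}$.
\end{proof}

\end{document}
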